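# Tetrad Constraints in Bayes Nets with Binary Variables: A Counterexample, a Short Proof of Necessity, and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tetrad Representation Theorem for binary variables (Danks and Glymour, 2001) makes two claims about two pairs of variables in a Bayes net with unrestricted conditional probability tables:

(1) if there is no choke point between the pairs, then their tetrad difference is nonzero for almost all parameter values; and

(2) if there is a choke point between the pairs, then their tetrad difference is zero.

Claim (2) is false. We give a net on six variables that has a choke point and tetrad difference 1/3, so the theorem cannot be proved as stated. We give a short, self-contained proof of (1) for all finite binary nets. We then prove a necessary and sufficient graphical condition for the tetrad difference to vanish for all parameter values. One consequence is that (2) holds if the graph has just one parentless vertex and the choke point lies on the same side of every trek.

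## 1 INTRODUCTION

In a linear model, the graph forces a tetrad difference $\rho_{11}\rho_{22}-\rho_{12}\rho_{21}$ to vanish exactly when there is a choke point (Spirtes, *et al.*, 1993). Danks and Glymour (2001) state the same equivalence for binary variables. Claims (1) and (2) of the Abstract are their Theorems 2.1.4 and 2.1.3. Because (2) is false, this paper does not prove their theorem. It proves the half that is true, and replaces the equivalence with a correct one.

Several proofs of the linear theorem are known. Shafer, *et al.* (1995) simplified the original argument. Sullivant (2008) found the irreducible factors of each covariance and matched them across the tetrad equation. Sullivant, *et al.* (2010) treated minors of all sizes, using the Cauchy–Binet formula, the Gessel–Viennot–Lindström lemma and Menger's theorem. Claim (1) could be deduced from any of these, because the symmetric binary models with linear main effects (Wermuth, *et al.*, 2009) obey the linear trek rule. That deduction would leave all the work to the linear theorem.

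Our proof is closest to Sullivant's (2008). The use of unique factorization is his, as is the observation that a factorization cuts treks at choke points. The simplification is to factor the $2\times2$ covariance matrix once, as a column times a row, and to color each vertex by the factor that contains its parameters. The color must change somewhere along a trek, and a parity count shows that it changes at the same vertices on every trek. No irreducible factors have to be identified or matched, and no theorem on disjoint paths or determinants is needed.

Section 2 proves (1). Section 3 uses the same coloring to prove the corrected theorem. Section 4 contains the counterexample, which can be checked without reading the proofs. We know of no earlier statement of the counterexample or of the corrected theorem.

## 2 GENERAL RESULTS

Let $G$ be a finite directed acyclic graph, with a fixed ordering in which parents are earlier than their children. A directed path may be a single vertex, so each vertex is its own ancestor and descendant. Fix two pairs $\mathbf I=\{I_1,I_2\}$ and $\mathbf J=\{J_1,J_2\}$, which may overlap.

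A *trek* consists of two directed paths that start at one vertex, the *source*, and have no other vertex in common. One path, the $\mathbf I$ *side*, ends in $\mathbf I$. The other, the $\mathbf J$ *side*, ends in $\mathbf J$. Any two directed paths from a single vertex to $\mathbf I$ and to $\mathbf J$ can be *trimmed* to a trek by starting both at their latest common vertex. A member of either pair is *isolated* if no trek connects it to the other pair.

An $\mathbf I$-*side choke point* is a vertex on the $\mathbf I$ side of every trek, and a $\mathbf J$-*side choke point* is defined likewise. A *choke point* is a vertex of either kind. This is the usual definition in the linear theory. Danks and Glymour ask only that the vertex lie on every trek. Our proof of (1) and our counterexample to (2) apply under both definitions.

Code the variables as $\pm1$, and put

$$\sigma_{ij}=\mathrm{Cov}(I_i,J_j),\qquad \tau=\sigma_{11}\sigma_{22}-\sigma_{12}\sigma_{21}.$$

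The tetrad difference of the correlations is $\tau$ divided by four standard deviations. Since $\tau$ is a polynomial in the conditional probabilities, either it is the zero polynomial, written $\tau\equiv0$, or it is nonzero outside a set of Lebesgue measure zero.

We use the standard Fourier expansion of a function of binary arguments. A *term* with *head* $V$ is a set consisting of $V$ and zero or more of its parents. In particular, edges are the terms with two elements. Writing $x_{\mathbf A}=\prod_{V\in\mathbf A}x_V$, we have

$$P(x)=\prod_V \tfrac12\Big(1+\sum_{e\text{ with head }V}\theta_e\,x_e\Big),$$

where the $\theta_e$ are affine coordinates for the conditional probability tables.

A *diagram* $D$ is a set of terms with distinct heads. Its monomial is $\theta^D=\prod_{e\in D}\theta_e$. Its *boundary* $\partial D$ is the set of vertices that lie in an odd number of its terms. We write $\triangle$ for symmetric difference.

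**Lemma 1:** For every set $\mathbf A$ of vertices, $\;E\big(\prod_{V\in\mathbf A}V\big)=\sum_{\partial D=\mathbf A}\theta^D$.

**Proof:** With $n$ vertices, multiplying out gives $P(x)=2^{-n}\sum_D\theta^Dx_{\partial D}$. The sum of $x_{\mathbf A}x_{\partial D}$ over all $x$ is $2^n$ if $\partial D=\mathbf A$, and $0$ otherwise. ∎

### 2.1 NECESSITY OF A CHOKE POINT

Let $\mathbf F$ be the set of descendants of those vertices that have directed paths to both $\mathbf I$ and $\mathbf J$. Every trek lies in $\mathbf F$. An $(i,j)$-*diagram* is a diagram with boundary $\{I_i\}\triangle\{J_j\}$ in which each term has an even number of vertices in $\mathbf F$. The edges of a trek from $I_i$ to $J_j$ form such a diagram.

**Lemma 2:** Suppose that $\tau\equiv0$ and none of the four variables is isolated. Then there are a red–blue coloring of the vertices and a set $\mathbf K$ of vertices with the following property. If each term takes the color of its head, then for all $i,j$ and every $(i,j)$-diagram $D$,

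$$\partial D_{\rm red}\,\triangle\,\{I_i\}\;=\;\mathbf K\;=\;\partial D_{\rm blue}\,\triangle\,\{J_j\}.$$

**Proof:** Set $\theta_e=0$ whenever $e$ has an odd number of vertices in $\mathbf F$. The boundary of each remaining diagram then has an even number of vertices in $\mathbf F$. Since $I_i\in\mathbf F$, Lemma 1 gives $E(I_i)=0$. So $\sigma_{ij}$ is the sum of $\theta^D$ over the $(i,j)$-diagrams.

No row or column of $(\sigma_{ij})$ is zero, because no variable is isolated. As $\sigma_{11}\sigma_{22}=\sigma_{12}\sigma_{21}$, no entry is zero. Unique factorization now gives polynomials with

$$\sigma_{ij}=u_iw_j\qquad(i,j=1,2).$$

Explicitly, take $u_1=\gcd(\sigma_{11},\sigma_{12})$ and $w_j=\sigma_{1j}/u_1$. Then $\sigma_{22}w_1=\sigma_{21}w_2$ with $w_1,w_2$ coprime, so we can take $u_2=\sigma_{21}/w_1$.

For each $V$, every $\sigma_{ij}$ has total degree at most one in the parameters with head $V$. Degrees add under multiplication, so these parameters cannot occur both in some $u_i$ and in some $w_j$. Color $V$ red if they occur in some $u_i$, and blue otherwise.

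The $u_i$ contain only red parameters and the $w_j$ only blue ones, so nothing cancels in $u_iw_j$. The $(i,j)$-diagrams are therefore exactly the unions $D'\cup D''$ with $\theta^{D'}$ a monomial of $u_i$ and $\theta^{D''}$ a monomial of $w_j$. Taking boundaries,

$$\partial D'\,\triangle\,\{I_i\}=\partial D''\,\triangle\,\{J_j\}.$$

The left side does not depend on $(j,D'')$, and the right side does not depend on $(i,D')$. So both equal one fixed set $\mathbf K$. ∎

**Lemma 3:** The set $\mathbf K$ has odd size, and each of its members is a choke point.

**Proof:** Extend each trek by an extra red edge leaving its $\mathbf I$ end and an extra blue edge leaving its $\mathbf J$ end. By Lemma 2, $\mathbf K$ is exactly the set of vertices at which the extended trek changes color. The trek starts red and ends blue, so $|\mathbf K|$ is odd. Also, every member of $\mathbf K$ lies on every trek.

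Suppose $C\in\mathbf K$ is not a choke point. On some trek it is then on the $\mathbf I$ side without being the source. The edge entering $C$ has the color of $C$, so the edge leaving it toward $\mathbf I$ has the other color. Likewise, on some trek the edge leaving $C$ toward $\mathbf J$ has that other color.

Trim these two directed paths from $C$ to a trek. This trek must contain $C$, so $C$ is its source. But it does not change color at $C$, a contradiction. ∎

**Theorem 2.1.1:** In a finite Bayes net with binary variables, if there is no choke point between $\mathbf I$ and $\mathbf J$, then the tetrad difference is nonzero for almost all parameter values.

**Proof:** Suppose $\tau\equiv0$. If some variable is isolated, the other member of its pair is a choke point. Otherwise Lemma 3 supplies one. ∎

This proves (1), and slightly more: it applies even if some vertex lies on every trek, provided that no vertex stays on one side.

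The same argument proves the corresponding half of the linear theorem. For standardized variables, $\sigma_{ij}$ is the sum over treks of the products of the edge coefficients (Wright, 1934). One uses this in place of the first paragraph of the proof of Lemma 2, and reads "trek" for "$(i,j)$-diagram."

## 3 A CORRECTED TETRAD REPRESENTATION THEOREM

Delete every vertex that is not an ancestor of one of the four variables. This changes neither the treks nor $\tau$.

Let $\mathbf B$ be the set of ancestors of $\mathbf J$, and let $\mathbf C$ be the set of $\mathbf I$-side choke points. Trimming shows that $\mathbf C$ consists of the vertices that lie on every directed path from $\mathbf B$ to $\mathbf I$.

Form $G^\circ$ by removing all edges directed out of members of $\mathbf C$. We call $\mathbf I$ *sealed* if no connected component of $G^\circ$, with directions ignored, meets both $\mathbf I\setminus\mathbf C$ and $\mathbf B$. Exchanging the roles of the pairs defines when $\mathbf J$ is sealed.

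**Corrected Tetrad Representation Theorem:** In a finite Bayes net with binary variables, $\tau\equiv0$ if and only if one of the four variables is isolated or one of the two pairs is sealed. In every other case the tetrad difference is nonzero for almost all parameter values.

The next two theorems give the two directions.

### 3.1 SUFFICIENCY

Spirtes (2013) obtains rank constraints in nonlinear models by assuming linearity below the choke points. The following argument is similar, except that the linear coefficients are random.

**Theorem 3.1.1:** If one of the four variables is isolated or one of the pairs is sealed, then $\tau\equiv0$.

**Proof:** Write each variable as a function of its parents and its own independent noise. An isolated variable has no ancestor in common with the other pair, so a row or column of $(\sigma_{ij})$ is zero. Suppose, then, that no variable is isolated and that $\mathbf I$ is sealed.

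There is a directed path from $\mathbf B$ to $\mathbf I$, so sealing requires $\mathbf C\ne\emptyset$. List its members in order as $C_1,\dots,C_m$. Let $\mathbf R(X)$ be the set of ancestors of $X$ in $G^\circ$. Then $X$ is a function of the noise on $\mathbf R(X)$ and of those members of $\mathbf C$ that have an edge of $G$ into $\mathbf R(X)$. No member of $\mathbf C$ has an edge into $\mathbf R(C_1)$, so $\mathbf R(C_1)$ contains all ancestors of $C_1$ and meets $\mathbf B$.

Let $X$ be either $C_{k+1}$ with $1\le k<m$, or a member of $\mathbf I\setminus\mathbf C$, in which case put $k=m$. On every directed path from $\mathbf B$ to $X$, the last member of $\mathbf C$ before $X$ is $C_k$. Hence $\mathbf R(X)$ misses $\mathbf B$. Since every $C_l$ can be reached from $\mathbf B$, it also follows that only $C_k$ has an edge into $\mathbf R(X)$. Any function of one binary variable is affine, so

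$$X=a_X+b_XC_k,$$

where $a_X$ and $b_X$ are functions of the noise on $\mathbf R(X)$.

Put $\beta_i=b_{I_i}$ if $I_i\notin\mathbf C$. Otherwise $I_i=C_m$, and we put $\beta_i=1$. Let $\omega$ be the noise outside $\mathbf B$. It determines all the $a$'s and $b$'s and is independent of $J_j$. Therefore

$$\sigma_{ij}=E\big[\mathrm{Cov}(I_i,J_j\mid\omega)\big]=E\big[\beta_i\,b_{C_m}\cdots b_{C_2}\,\gamma_j\big],$$

where $\gamma_j=\mathrm{Cov}(C_1,J_j\mid\omega)$ depends only on the noise on $\mathbf R(C_1)\setminus\mathbf B$.

Let $\mathbf U$ be the union of the components of $G^\circ$ that meet $\mathbf I\setminus\mathbf C$. It misses $\mathbf B$. Each $\mathbf R(X)$ is connected in $G^\circ$, so it lies wholly inside or wholly outside $\mathbf U$, and $\mathbf R(C_1)$ lies outside. By independence,

$$\sigma_{ij}=E\Big[\beta_i\prod_{k\ge2,\;C_k\in\mathbf U}b_{C_k}\Big]\cdot E\Big[\gamma_j\prod_{k\ge2,\;C_k\notin\mathbf U}b_{C_k}\Big].$$

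The first factor does not involve $j$ and the second does not involve $i$, so $\tau=0$. ∎

### 3.2 NECESSITY

**Theorem 3.2.1:** If $\tau\equiv0$ and none of the four variables is isolated, then one of the pairs is sealed.

**Proof:** Take the coloring and the set $\mathbf K$ of Lemma 2. By Lemma 3, $\mathbf K$ can be partitioned into a set $\mathbf K_I$ of $\mathbf I$-side choke points and a set $\mathbf K_J$ of $\mathbf J$-side choke points. One of these has odd size. Lemma 2 is symmetric under exchanging the pairs and the colors, so we may assume $|\mathbf K_I|$ is odd. We show that $\mathbf I$ is sealed.

Partition the vertices into $\mathbf B$, the set $\mathbf M=\mathbf F\setminus\mathbf B$, and the remainder $\mathbf N$. Every vertex outside $\mathbf B$ is an ancestor of $\mathbf I$. An edge from $\mathbf B$ ends in $\mathbf B$ or $\mathbf M$, an edge from $\mathbf M$ ends in $\mathbf M$, and an edge from $\mathbf N$ ends in $\mathbf N$ or $\mathbf M$.

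*Colors in $\mathbf M$.* A *descent* is a directed path from $\mathbf B$ to $\mathbf I$ with only its first vertex in $\mathbf B$. Any directed path from $\mathbf B$ to $\mathbf I$ becomes a descent when started at its last vertex in $\mathbf B$. So every vertex of $\mathbf M$ lies on a descent, as does every edge from $\mathbf B\cup\mathbf M$ into $\mathbf M$.

Adding a directed path from its first vertex to $\mathbf J$ makes a descent the $\mathbf I$ side of a trek. It therefore contains all of $\mathbf K_I$, and no member of $\mathbf K_J$ after its first vertex.

For $V\in\mathbf M$, let $n(V)$ be the number of descendants of $V$ in $\mathbf K_I$. On any descent through $V$, these are the members of $\mathbf K$ from $V$ onward. Counting color changes from the red end of the extended trek gives

$$V\text{ is red}\iff n(V)\text{ is even}.\tag{3.2.1}$$

*Vertices in $\mathbf N$.* Say that $A\in\mathbf N$ *feeds* $V\in\mathbf M$ if some directed path from $A$ to $V$ lies in $\mathbf N$ until its last vertex. Every $A\in\mathbf N$ feeds some vertex, since it is an ancestor of $\mathbf I\subseteq\mathbf F$. We claim that all vertices fed by $A$ have the same color.

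Suppose $A$ feeds $V$ and $W$, which differ in color. By (3.2.1) we may assume $n(V)<n(W)$. Some member of $\mathbf K_I$ is then a descendant of $W$ but not of $V$. It precedes $V$ on any descent through $V$, so $W$ is an ancestor of $V$. Hence one descent passes through both. Extend it to a trek $T$, from $I_i$ to $J_j$ say.

Starting the two feeding paths at their latest common vertex gives a path

$$V\leftarrow\cdots\leftarrow A'\rightarrow\cdots\rightarrow W$$

whose interior vertices are in $\mathbf N$. Take the edges of this path together with those of $T$. Merge the two edges with head $V$ into one three-element term, and do the same at $W$.

The resulting terms have distinct heads, and each has zero or two vertices in $\mathbf F$. Each vertex of $T$ lies in as many terms as it did in $T$, and each interior vertex of the new path lies in exactly two. So we have an $(i,j)$-diagram.

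The interior vertices are outside $\mathbf F$, and hence outside $\mathbf K\triangle\{I_i\}$. By Lemma 2, the two terms containing any one of them have the same color. Following the path, $V$ and $W$ have the same color. This contradiction proves the claim.

*The separation.* Let $\mathbf U$ consist of the red vertices of $\mathbf M$ and the vertices of $\mathbf N$ that feed them. This set misses $\mathbf B$. It also contains $\mathbf I\setminus\mathbf C$. Indeed, if $I_i\notin\mathbf C$, then a descent ending at $I_i$ visits all of the nonempty set $\mathbf K_I$ before $I_i$, so $I_i\in\mathbf M$ and $n(I_i)=0$.

Finally, let $X\to Y$ be an edge of $G^\circ$, so that $X\notin\mathbf K_I$.

- If $X\in\mathbf B$, then either $Y\in\mathbf B$, or the edge begins a descent and $n(Y)=|\mathbf K_I|$ is odd. Neither end is in $\mathbf U$.
- If $X\in\mathbf M$, then the edge lies on a descent and $n(X)=n(Y)$. The two ends have the same color.
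- If $X\in\mathbf N$, then $X$ feeds $Y$ or feeds everything that $Y$ feeds. By the claim, both ends are in $\mathbf U$ or neither is.

So $\mathbf U$ is a union of components of $G^\circ$, and $\mathbf I$ is sealed. ∎

**Corollary 3.2.1:** Suppose every ancestor of the four variables lies in $\mathbf F$, as happens when $G$ has just one parentless vertex. Then $\tau\equiv0$ if and only if there is an $\mathbf I$-side or $\mathbf J$-side choke point.

**Proof:** Theorem 2.1.1 gives one direction. For the other, suppose by symmetry that $\mathbf C\neq\emptyset$, with latest member $C_m$. Let $\mathbf U$ be the set of ancestors of $\mathbf I$ that are proper descendants of $C_m$. Every vertex can be reached from $\mathbf B$, and every directed path from $\mathbf B$ to $\mathbf I$ contains $C_m$.

It follows that $\mathbf U$ contains $\mathbf I\setminus\mathbf C$ and misses $\mathbf B$, and that every edge entering $\mathbf U$ comes from $C_m$. A child of a member of $\mathbf U$ is outside $\mathbf B$, so it is an ancestor of $\mathbf I$ and lies in $\mathbf U$. Thus $\mathbf I$ is sealed, and Theorem 3.1.1 applies. ∎

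## 4 COUNTEREXAMPLES

The first example refutes claim (2). The second shows that the theorem cannot be repaired simply by asking for a vertex that d-separates the pairs.

### 4.1 FAILURE OF THE CHOKE POINT CRITERION

Take the graph on six vertices with edges

$$J_1\to C,\quad J_2\to C,\quad C\to I_1,\quad C\to I_2,\quad S\to C,\quad S\to I_1,\quad S\to I_2.$$

The only treks between the pairs are the four paths $J_j\to C\to I_i$. So $C$ is a choke point under either definition.

Use the values 0 and 1, and let $J_1,J_2,S$ be independent fair coins. Put

$$C=SJ_1+(1-S)J_2,\qquad I_1=SC,\qquad I_2=(1-S)C.$$

Then $I_1=SJ_1$ and $I_2=(1-S)J_2$, so $\rho_{12}=\rho_{21}=0$. Each $I_i$ has variance $3/16$, each $J_j$ has variance $1/4$, and $\mathrm{Cov}(I_i,J_i)=1/8$. Hence $\rho_{11}=\rho_{22}=1/\sqrt3$, and

$$\rho_{11}\rho_{22}-\rho_{12}\rho_{21}=\tfrac13 .$$

The failure does not depend on the tables being deterministic. The polynomial $\tau$ is nonzero at one point, so it is nonzero for almost all tables on this graph.

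The error in the published argument is in the proof sketch for their Theorems 2.1.1 and 2.1.2, which takes a vertex common to all treks to d-separate the vertices on either side of it. Here, conditioning on $C$ opens the path $J_j\to C\leftarrow S\to I_i$. Those two theorems fail as well. They give $\rho(I_1,J_2)=\rho(I_1,C)\,\rho(C,J_2)=1/(2\sqrt3)$, whereas the true value is $0$.

### 4.2 FAILURE OF THE d-SEPARATION CRITERION

Take the four paths $J_j\to C_1\to C_2\to C_3\to I_i$, and add two vertices $S,S'$ with edges

$$S\to C_2,\quad S\to I_1,\quad S\to I_2,\quad S'\to C_1,\quad S'\to C_3.$$

Here $\mathbf C=\{C_1,C_2,C_3\}$, and the components of $G^\circ$ are $\{I_1,I_2,S,C_2\}$ and $\{J_1,J_2,S',C_1,C_3\}$. So $\mathbf I$ is sealed and $\tau\equiv0$.

Yet no single vertex d-separates the pairs. Such a vertex would have to lie on every trek, and so belong to $\mathbf C$. Conditioning on $C_1$ opens $J_1\to C_1\leftarrow S'\to C_3\to I_1$. Conditioning on $C_2$ or $C_3$ opens $J_1\to C_1\to C_2\leftarrow S\to I_1$.

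## 5 COMMENTS

For model search with binary variables, the inference from a vanishing tetrad difference to a choke point is sound outside a null set of parameters. The inference from a nonvanishing difference to the absence of a choke point is not sound in general. A cause such as $S$ in section 4.1 lies on no trek between the pairs, but it can select which signal a choke point transmits. Corollary 3.2.1 gives a class of graphs in which this cannot happen.

Chen, *et al.* (2024) relate the ranks of joint probability tables in discrete models to d-separating sets. Section 4.2 shows that covariance matrices have rank constraints that no single separating vertex explains. Our factorization argument is specific to rank one, and we leave open which larger covariance minors vanish identically in a binary net.
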